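# Limits and Design of Momentum-based Balancing on Unknown Elastic Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based controllers for humanoid robots are usually proved stable for a foot fixed to the ground. This paper asks whether one controller can balance a robot on *every* elastic support, of unknown mass, stiffness and damping. We study local stability on one foot, assuming an exact robot model, ideal torques, a foot that stays attached, and a full-rank momentum matrix. First, we prove a limit for all smooth finite-dimensional controllers that are exponentially stable on rigid ground. Without a measurement of absolute horizontal position, such a controller either destabilizes arbitrarily stiff platforms (heavy and lightly damped ones), or falls on every damped support too soft to hold a statue of the robot. Secondly, we show that measuring the foot's pose removes this limit. A linear term added to the law of Nava et al. gives exponential stability on every passive support with a stable loaded equilibrium and damped internal motions. The term vanishes on rigid ground. The price is a posture that depends on where the robot stands, and we find the sharp lower bound on this dependence.

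## I. INTRODUCTION

Humanoid robots are expected to stand on carpets, scaffolds and suspended platforms, whose mechanical properties are rarely known. The guarantees available for their balancing controllers mostly concern rigid ground. Nava, Romano, Nori and Pucci [1] proved local asymptotic stability of a momentum-based controller with one foot fixed. Their key ingredient is an *orientation term*, a function of the joint angles that stands in for the integral of the angular momentum and is driven to zero.

Later work treats non-rigid supports by modelling them. Examples are a seesaw with a known model [2], and visco-elastic terrains whose parameters are given or estimated online [3]–[5]. Simulations in [4], [5] show rigid-contact controllers failing on such terrains. Two works are closer in aim to this one. Nagarajan and Yamane [6] design a single controller for several chosen unstable environments, and Henze et al. [7] study the passivity of a whole-body controller on movable ground. We know of no fixed balancing law proved stable on all elastic supports, nor of a result stating what such a law must measure.

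Our main tools are classical. The equivalence between stability with all passive environments and passivity at the contact is due to Colgate and Hogan [8]. Describing all achievable contact impedances, and deriving limits from them, is familiar from vehicle suspensions [9]. That balancing can feed energy into a structure is known for pedestrians on bridges [10]. The open point is whether a robot that must also stay upright *can* be passive at its foot.

Let $m$ be the robot's mass and $\ell$ the height of its center of mass. Under the assumptions of Section II, we obtain three local results.

1. The law of [1] is unstable on stiff, lightly damped floors, for every choice of gains.
2. Any controller that is stable on all sufficiently stiff damped supports obeys a sum rule. If it ignores absolute horizontal position, it then needs a support with tilt stiffness above $mg\ell$, as a statue does.
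3. One explicit modification of [1] is stable on all supports. Any controller with this property must answer a horizontal shift of the floor by moving the orientation term by more than $m\ell$ times the shift, and the constant $m\ell$ is optimal.

The limit in 2 relies on supports with arbitrarily light damping. We also show that it disappears when a positive lower bound on the damping is known.

Section II gives the model and recalls the law of [1]. Section III presents the limits, and Section IV the design. Section V gives orders of magnitude, and Section VI concludes. The main proofs are in the Appendix.

## II. BACKGROUND

### A. Notation

- The vector $e_3$ points against gravity, and is padded with zeros when used as a wrench. The constant $g$ is the gravitational acceleration.
- $S(x)y=x\times y$, and $S_3=S(e_3)$. A scalar added to a matrix stands for that multiple of the identity.
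- $\Pi=\mathrm{diag}(0,0,0,1,1,0)$ selects the two tilt angles of a pose, and
$$E=\begin{bmatrix}0&0\\ S_3&0\end{bmatrix}\in\mathbb R^{6\times6},\qquad E^2=0 .$$
- $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$, and $\operatorname{He}Z=(Z+Z^*)/2$.
- An equilibrium is *stable* if all eigenvalues of the linearization have negative real part, and *unstable* if one has positive real part. For the nonlinear system, these imply local exponential stability and Lyapunov instability, respectively.

### B. Modelling

The robot has $n$ actuated joints and stands on one foot. In the centroidal coordinates of [1],
$$M\dot\nu+h=B\tau+J^\top f,\qquad M=\mathrm{diag}(M_b,M_j),\qquad J=[J_b\ \ J_j].$$
Here $h$ collects Coriolis and gravity terms, and $f$ is the contact wrench. The centroidal momentum $H$ obeys $\dot H=J_b^\top f-mge_3$.

The desired posture is $q_j^d$, and $x=q_j-q_j^d$. We put the foot frame at the point of the sole lying at distance $\ell$ below the center of mass in that posture. At equilibrium it coincides with the inertial frame. The foot's pose is $\delta=(p,\theta)$, with position $p$ and rotation $\exp S(\theta)$.

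**Assumption 1.** As in [1], the matrix $\Lambda=J_jM_j^{-1}$ has rank six at $q_j^d$. The robot model is exact, and the torques are applied as commanded.

At equilibrium, the mass matrix in the velocities $(\dot\delta,\dot x)$ is
$$\begin{bmatrix}M_s&A\\A^\top&M_f\end{bmatrix},\qquad M_s=\begin{bmatrix}m&-m\ell S_3\\ m\ell S_3&I_s\end{bmatrix}.$$
Thus $M_s$ is the inertia of the *statue*, the robot with its joints locked. The momentum matrix with the foot fixed is $J_b^\top A=-M_bJ_b^{-1}J_j$, so $A$ has rank six. The apparent inertia of the foot therefore satisfies
$$M_0:=(JM^{-1}J^\top)^{-1}=M_s-AM_f^{-1}A^\top,\qquad 0<M_0<M_s. \tag{1}$$

Set $y=M_s\delta+Ax$ and $\tilde f=f-mge_3$. To first order, $\dot y$ is the momentum about the origin, and the first three entries of $y$ equal $m\tilde c$, where $\tilde c$ is the displacement of the center of mass. The weight and the supporting force $mge_3$ together exert the moment $mg\,e_3\times(\tilde c-p)$. The linearized momentum balance is then
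$$\ddot y=\tilde f+gE(y-m\delta). \tag{2}$$

**Assumption 2.** The foot stays attached to a *support*. This is a smooth mechanical system with finitely many coordinates $\eta$, potential forces and viscous damping. Loaded by the weight $mg$ at the foot, it has an equilibrium at $\eta=0$, with linearization
$$M_e\ddot\eta+D_e\dot\eta+K_e\eta=-L^\top\tilde f,\qquad \delta=L\eta. \tag{3}$$
The matrices $M_e,D_e\ge0$ and $K_e>0$ are symmetric, and $M_e+L^\top L>0$, $D_e+L^\top L>0$.

Here $K_e$ is the Hessian of the support's potential plus $mgp_3$. The last two inequalities say that motions leaving the foot at rest have inertia and damping. A support is *damped* if $D_e>0$. It *holds the statue* if
$$K_e>mg\ell\,L^\top\Pi L, \tag{4}$$
which says that the potential energy of the locked robot and support has a nondegenerate minimum.

### C. The robot seen from its foot

A controller is a smooth, time-invariant feedback of the robot's configuration and velocity, possibly with a finite-dimensional internal state. It must admit the desired posture as an equilibrium. It is *admissible* if that equilibrium is stable when the foot is clamped.

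A controller is *blind* if it does not use the horizontal position $(p_1,p_2)$. It may still use the exact orientation, height and velocity of the foot. Accelerometers and force sensors read through strictly proper filters are also covered, because a change of the filter state removes the accelerations from the linearization.

Prescribe the foot motion under an admissible controller. The linearized joints respond by $x=X(s)\delta$, where $X$ is real rational and has no pole in $\mathbb C_+$. The inertial terms of the joint equations dominate as $s\to\infty$, so $X(\infty)=-M_f^{-1}A^\top$. By (1) and (2), $\tilde f=F(s)\delta$, with
$$F(s)=(s^2-gE)Y(s)+mgE,\qquad Y=M_s+AX,\qquad Y(\infty)=M_0. \tag{5}$$

**Lemma 1.** *For an admissible controller, a point $s\in\mathbb C_+$ is a closed-loop eigenvalue on the support (3) if and only if the matrix*
$$\Xi(s)=s^2M_e+sD_e+K_e+L^\top F(s)L$$
*is singular.*

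Indeed, $s$ is not an eigenvalue of the clamped loop. In a solution proportional to $e^{st}$, the joint and controller states are therefore determined by $\delta=L\eta$. The remaining equation is $\Xi(s)\eta=0$.

### D. A momentum-based control strategy

We evaluate the law of [1] at the actual state of the robot, and add an input $w$:
$$\begin{aligned}
\tau&=\Lambda^\dagger\big(JM^{-1}(h-J^\top f^*)-\dot J\nu\big)+N_\Lambda\tau_0,\\
f^*&=J_b^{-\top}(\dot H^*+mge_3),\\
\dot H^*&=-K_pH-K_iI+J_b^\top w,\\
\tau_0&=h_j-J_j^\top f^*-\bar K_pN_\Lambda M_jx-\bar K_dN_\Lambda M_j\dot x .
\end{aligned}\tag{6}$$
The matrix $N_\Lambda$ projects orthogonally onto $\ker\Lambda$, and all gains are symmetric positive definite. The term $I=(I_L,I_\omega)$ is the function of the joint angles introduced in [1], and $I_\omega$ is its orientation part. To first order, $I=J_b^\top Ax$.

The proof of [1, Lemma 2] shows that, for $w=0$, the linearization with the foot clamped is Hurwitz. So this controller is admissible. It is also blind.

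Whatever wrench $f$ actually acts, (6) gives
$$J\dot\nu+\dot J\nu=JM^{-1}J^\top(f-f^*),\qquad \dot H-\dot H^*=J_b^\top(f-f^*).$$
Linearize and eliminate $f-f^*$. With $\Gamma_p=J_b^{-\top}K_pJ_b^\top$ and $\Gamma_i=J_b^{-\top}K_iJ_b^\top$, this yields
$$\ddot y-M_0\ddot\delta=-\Gamma_p\dot y-\Gamma_i(y-M_s\delta)+w .$$
Hence, if $w=W(s)\delta$,
$$Q(s)Y(s)=s^2M_0+\Gamma_iM_s+W(s),\qquad Q(s)=s^2+s\Gamma_p+\Gamma_i. \tag{7}$$
The matrix $Q(s)$ is invertible on $\mathbb C_+$, being similar to $s^2+sK_p+K_i$.

## III. LIMITS OF BALANCING ON ELASTIC SUPPORTS

### A. The rigid-contact law

Making the floor stiffer does not recover the conclusion of [1].

**Lemma 2.** *Apply (6) with $w=0$. Take $L=1$, $M_e=0$ and $K_e=\lambda K$, where $K>0$ and $D_e\ge0$ are fixed. If*
$$\operatorname{tr}(M_0^{-1}D_e)<\operatorname{tr}K_p,$$
*then the closed loop is unstable for all sufficiently large $\lambda$.*

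The proof is in the Appendix. It shows that the damping given to the momentum by $K_p$ is taken from the vibration modes of the foot.

### B. Arbitrary controllers

Let $u\in\mathbb R^3$ be a horizontal unit vector, and let $a=e_3\times u$ be the axis that tips the robot toward $u$. Write $\mathbf u=(u,0)$ and $\mathbf a=(0,a)$. For a $6\times6$ matrix, write $F_{au}=\mathbf a^\top F\mathbf u$, and so on. Define
$$\kappa_u=F_{aa}(0),\qquad \gamma_u=\mathbf a^\top AX(0)\mathbf u .$$

The number $\kappa_u$ is the static stiffness that the robot opposes to a tilt of the floor. For the statue it equals $-mg\ell$. The number $\gamma_u$ measures the lasting change of posture after a unit shift of the floor along $u$. It vanishes for a blind controller, because a constant horizontal shift then enters neither the joint equations nor the controller.

**Theorem 1.** *Under Assumptions 1 and 2, every admissible controller satisfies exactly one of the following.*

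*(a) For every $k$, the closed loop is unstable on some damped support with $L=1$ and $K_e\ge k$.*

*(b) The matrix $F(0)$ is symmetric, and $F(0)=\Pi F(0)\Pi$. On a damped support, the closed loop is stable if and only if $K_e+L^\top F(0)L>0$, and it is unstable if this matrix has a negative eigenvalue. Moreover, for every $u$,*
$$\kappa_u+mg\ell+g\gamma_u=-\frac{2g^2}{\pi}\int_0^\infty\frac{\operatorname{Im}F_{uu}(i\omega)}{\omega^5}\,d\omega<0. \tag{8}$$

The proof is in the Appendix. The supports in (a) are rigid platforms on springs and dampers. Their mass grows with $k$, and their damping tends to a positive limit that depends on the controller.

**Corollary 1.** *Consider an admissible controller.*

*(i) If it is blind, then either (a) holds, or the closed loop is unstable on every damped support that does not hold the statue.*

*(ii) If it is stable on every support, then $\gamma_u<-m\ell$ for every $u$.*

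*Proof.* (i) In case (b), equation (8) gives $\kappa_u<-mg\ell$ for every $u$. Hence $v^\top F(0)v<-mg\ell|\Pi v|^2$ whenever $\Pi v\ne0$. If (4) fails, some $\eta\ne0$ satisfies $0<\eta^\top K_e\eta\le mg\ell|\Pi L\eta|^2$. Then $\eta^\top(K_e+L^\top F(0)L)\eta<0$.

(ii) Case (b) must hold. Taking $L=1$, $D_e=1$ and $K_e=\varepsilon\to0$ gives $\kappa_u\ge0$. Now apply (8). ∎

The threshold in (i) is sharp. A stiff joint-space PD law with constant gravity compensation is blind, and it makes the closed loop a damped mechanical system. It is therefore never in case (a). With high enough stiffness, it stabilizes any given damped support satisfying (4).

**Remark 1.** In case (b), symmetry of $F(0)$ forces $\mathbf u^\top AX(0)\mathbf u=0$. Then $\gamma_u$ is the steady-state value of $a^\top I_\omega$ per unit shift of the floor. So (ii) concerns the orientation term of [1]: no law that returns it to zero can be stable on every support.

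**Remark 2.** The reason for (8) is physical. Under a steady horizontal acceleration of its base, a passive body lags behind. A robot that rights itself against apparent gravity leans ahead. Low-frequency passivity forces these two responses to agree, unless the posture also depends on absolute position.

## IV. CONTROL DESIGN

We now make the robot act on the support like a passive body whose center of mass lies at or *below* the sole.

Choose $\hat\ell\le0$ and scalars $k_p,k_i>0$. Define
$$\hat M=\begin{bmatrix}m&-m\hat\ell S_3\\ m\hat\ell S_3&\beta\end{bmatrix},\qquad C=\hat M-M_0 .$$
The upper left block of $C$ equals that of $M_s-M_0$, which is positive definite by (1). We can therefore fix $\beta$ large enough that $C>0$. Set
$$\hat Y(s)=M_0+\frac{(k_ps+k_i-gE)\,C}{s^2+k_ps+k_i},\qquad W(s)=Q(s)\hat Y(s)-s^2M_0-\Gamma_iM_s. \tag{9}$$
The matrix $W$ has no pole in $\mathbb C_+$ and grows at most like $s$. Hence $w=W(s)\delta$ is realized by a Hurwitz filter driven by $\delta$, together with direct terms in $\delta$ and $\dot\delta$.

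**Theorem 2.** *Under Assumptions 1 and 2, apply (6) with any symmetric positive definite gains and with $w=W(s)\delta$ given by (9). This controller is admissible, and*
$$F(s)=s^2M_0+\frac{s^2(k_ps+k_i)}{s^2+k_ps+k_i}\,C-mg\hat\ell\,\Pi. \tag{10}$$
*The closed loop is stable on every support. On rigid ground, with the filter started at rest, the controller coincides with that of [1].*

The proof is in the Appendix. No parameter of the support enters the controller, although the region of attraction and the decay rate depend on the support.

When $K_p=k_p$ and $K_i=k_i$ are scalar, no filter is needed:
$$w=k_p\hat M\dot\delta+\big[k_i(\hat M-M_s)-gEC\big]\delta .$$

Expression (10) describes an inertia $M_0$ joined by a spring and a damper to an inertia $C$, with a righting stiffness $-mg\hat\ell$. The proof uses $K_e>0$ only through $K_e-mg\hat\ell L^\top\Pi L>0$. Taking $\hat\ell<0$ therefore also covers seesaws with no restoring stiffness.

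For this design,
$$\gamma_u=m(\hat\ell-\ell)-gC_{uu}/k_i ,$$
and $C_{uu}$ does not depend on $k_i$. With $\hat\ell=0$ and $k_i\to\infty$, it tends to $-m\ell$. The constant in Corollary 1(ii) is thus optimal.

Prior knowledge of the damping can replace the position measurement.

**Lemma 3.** *For every $d>0$, there is a blind admissible controller of the form (6) that is stable on every support with $D_e\ge dL^\top L$.*

The proof is in the Appendix. It forgets the horizontal position at a rate proportional to $d$. By Corollary 1, no single blind controller serves all $d>0$.

## V. ORDERS OF MAGNITUDE

We report no simulations or experiments, but the thresholds are easy to evaluate. The iCub model in [5] has a mass of 33 kg and a sole of $19\times9$ cm. Taking $\ell=0.5$ m for illustration gives $mg\ell\approx160$ N m/rad.

A carpet of stiffness $2\times10^6$ N/m³, one of those simulated in [5], gives this sole tilt stiffnesses of about 23 and 103 N m/rad. It does not hold the statue. By Corollary 1(i), a blind admissible controller that balances on one foot on this carpet must destabilize some arbitrarily stiff platform.

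A controller stable on every support must instead move $I_\omega$ by more than about $0.16$ kg m² per centimeter of floor displacement. Joint limits thus restrict the floor excursions that it can tolerate.

## VI. CONCLUSIONS AND FUTURE WORKS

Within the model considered, one momentum-based law balances a humanoid locally on every elastic support. To do so, it must give the orientation term a set point that depends on the absolute position of the foot. Without that measurement or a bound on the damping, a controller that is stable on all sufficiently stiff supports needs as much tilt stiffness as a statue.

The guarantees are local and assume an exact model. Delays, model errors, loss of contact, and feet resting on independent supports are not covered. Quantifying the damping needed to absorb delays and model errors is a natural next step.

## APPENDIX: PROOFS

### A. Proof of Lemma 2

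With $W=0$, equation (7) gives $Y=M_0-\Gamma_pM_0/s+O(s^{-2})$. Thus
$$\Xi(s)=s^2M_0+s(D_e-\Gamma_pM_0)+O(1).$$
The function
$$P_\lambda(s):=\det Q\,\det\Xi=\det\begin{bmatrix}Q&-(s^2M_0+\Gamma_iM_s)\\ s^2-gE&sD_e+\lambda K+mgE\end{bmatrix}$$
is a polynomial of degree 24. The expansions of $Q$ and $\Xi$ show that its roots sum to
$$-\operatorname{tr}\Gamma_p-\operatorname{tr}\big(M_0^{-1}D_e-M_0^{-1}\Gamma_pM_0\big)=-\operatorname{tr}(M_0^{-1}D_e).$$

As $\lambda\to\infty$, we have $\lambda^{-6}P_\lambda\to\det K\det Q$. So twelve roots tend to those of $\det Q$, whose sum is $-\operatorname{tr}K_p$. The sum of the other twelve tends to $\operatorname{tr}K_p-\operatorname{tr}(M_0^{-1}D_e)>0$.

For large $\lambda$, one root therefore has positive real part. It is a zero of $\det\Xi$, and Lemma 1 applies. ∎

### B. Proof of Theorem 1

The two cases exclude each other, since (b) gives stability on all sufficiently stiff damped supports with $L=1$. Define the Hermitian matrix
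$$\Phi(\omega)=\frac{F(i\omega)-F(i\omega)^*}{2i}.$$

*1) If $\Phi(\omega)$ has a negative eigenvalue for some $\omega>0$, then (a) holds.* This step is a version of the argument of [8].

Choose a unit vector $v\in\mathbb C^6$ with $\operatorname{Im}v^*F(i\omega)v<0$. After a small perturbation, $V=[\operatorname{Re}v\ \ \operatorname{Im}v]$ has rank two. For large $\mu$, put $s=i\omega+\mu^{-2}$ and
$$b=-\big[\mu(s^2+\omega^2)M_s+sd+F(s)\big]v .$$
Choose the real number $d$ so that $\operatorname{Im}v^*b=0$, namely
$$\omega d=-\operatorname{Im}v^*F(s)v-2\omega\mu^{-1}v^*M_sv .$$
As $\mu\to\infty$, the number $d$ tends to a positive limit and $b$ stays bounded.

Let $U=[\operatorname{Re}b\ \ \operatorname{Im}b]$ and $V^+=(V^\top V)^{-1}V^\top$. The condition $\operatorname{Im}v^*b=0$ says that $V^\top U$ is symmetric. Hence
$$K'=UV^++(UV^+)^\top-V^{+\top}V^\top UV^+$$
is real, symmetric and bounded in $\mu$, and it satisfies $K'v=b$.

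Take $L=1$, $M_e=\mu M_s$, $D_e=d$ and $K_e=\mu\omega^2M_s+K'$. Then $\Xi(s)v=0$ with $\operatorname{Re}s>0$, and $K_e\ge k$ for large $\mu$. This proves (a).

From now on, assume $\Phi(\omega)\ge0$ for all $\omega>0$. We prove (b).

*2) The static stiffness.* The matrix $\Phi(0)=(F(0)-F(0)^\top)/2i$ is positive semidefinite with zero trace, so it vanishes. Thus $F(0)$ is symmetric. By (5), $F(0)=-gE(Y(0)-m)$, so only its fourth and fifth rows can be nonzero. Symmetry then gives $F(0)=\Pi F(0)\Pi$.

*3) The sum rule.* Since $\mathbf u^\top E=0$ and $\mathbf a^\top E=\mathbf u^\top$, equation (5) gives
$$\begin{aligned}
F_{uu}&=s^2Y_{uu}, & F_{ua}&=s^2Y_{ua},\\
F_{au}&=s^2Y_{au}-g(Y_{uu}-m), & F_{aa}&=s^2Y_{aa}-gY_{ua}.
\end{aligned}$$
Symmetry of $F(0)$ gives $Y_{uu}(0)=m$. By the definitions, $Y_{ua}(0)=-\kappa_u/g$ and $Y_{au}(0)=m\ell+\gamma_u$.

Write $Y_{uu}=m+y_1s+y_2s^2+O(s^3)$, with real coefficients. As $\omega\to0$,
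$$\Phi_{uu}=-y_1\omega^3+O(\omega^5),\qquad \Phi_{aa}=O(\omega),$$
$$2i\,\Phi_{au}=-igy_1\omega+\big(gy_2-m\ell-\gamma_u-\kappa_u/g\big)\omega^2+O(\omega^3).$$
Semidefiniteness requires $|\Phi_{au}|^2\le\Phi_{uu}\Phi_{aa}$. The right side is $O(\omega^4)$, so $y_1=0$. The right side is then $O(\omega^6)$, so
$$g^2y_2=\kappa_u+mg\ell+g\gamma_u. \tag{11}$$

The function $\chi=(Y_{uu}-m)/s^2$ is real rational, strictly proper, and has no pole in $\mathbb C_+$. It satisfies $\chi(0)=y_2$ and $\Phi_{uu}(\omega)=\omega^4\operatorname{Im}\chi(i\omega)$. The Kramers–Kronig relation, which is Cauchy's formula on the half-plane, gives
$$y_2=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}\chi(i\omega)}{\omega}\,d\omega=-\frac2\pi\int_0^\infty\frac{\Phi_{uu}(\omega)}{\omega^5}\,d\omega .$$

The last integrand is nonnegative. If it vanished identically, the maximum principle would give $\chi\equiv0$, and so $Y_{uu}(\infty)=m$. This contradicts $M_0<M_s$. Hence $y_2<0$, and (11) gives (8).

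*4) The stability criterion.* This step adapts the Kelvin–Tait–Chetaev argument. By (5),
$$\frac{F(s)-F(0)}s=sM_0+Z_1(s),$$
where $Z_1$ is proper and has no pole in $\mathbb C_+$. For $\omega>0$ we have $\operatorname{He}Z_1(i\omega)=\Phi(\omega)/\omega\ge0$. Conjugation and continuity extend this to the whole axis, and the minimum principle extends it to $\mathbb C_+$.

On a damped support, $D_e\ge\varepsilon$ for some $\varepsilon>0$. Consequently
$$\Xi(s)=sZ(s)+K,\qquad K=K_e+L^\top F(0)L,\qquad \operatorname{He}Z\ge\varepsilon\ \text{ on }\mathbb C_+ .$$
For $t\in[0,1]$, let $Z_t=(1-t)Z+t\varepsilon$ and $\Xi_t=sZ_t+K$.

Suppose $\Xi_t(s)v=0$, with $|v|=1$ and $s\in\mathbb C_+\setminus\{0\}$. Then
$$\varepsilon\le-(v^*Kv)\operatorname{Re}(1/s).$$
It follows that $\operatorname{Re}s>0$ and $|s|\le\|K\|/\varepsilon$.

At $s=0$, the function $\det\Xi_t$ vanishes to order exactly $\dim\ker K$, for every $t$. To see this, use an orthonormal basis in which $K=\mathrm{diag}(K_1,0)$ with $K_1$ invertible, and divide the last rows by $s$. The resulting determinant at $s=0$ is $\det K_1$ times the determinant of a principal block of $Z_t(0)$. That block is invertible because $\operatorname{He}Z_t(0)>0$.

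So no zero enters or leaves the open right half-plane as $t$ varies. At $t=1$, the number of zeros there equals the number of negative eigenvalues of $K$. Lemma 1 now gives the criterion in (b). ∎

### C. Proof of Theorem 2

With the foot clamped, the filter is autonomous and Hurwitz, and it drives the stable linearized loop of [1]. The controller is therefore admissible. If the filter starts at rest, then $w\equiv0$ on rigid ground.

By (7) and (9), $Y=\hat Y$. Since $E^2=0$,
$$(s^2-gE)(k_ps+k_i-gE)=s^2(k_ps+k_i)-gE\,(s^2+k_ps+k_i).$$
Substituting in (5) gives
$$F=s^2M_0+s\,z(s)\,C-gE(\hat M-m),\qquad z(s)=\frac{s(k_ps+k_i)}{s^2+k_ps+k_i}.$$
As $-S_3^2=\mathrm{diag}(1,1,0)$, we have $E(\hat M-m)=m\hat\ell\,\Pi$. This proves (10).

The matrix $\Xi(0)=K_e-mg\hat\ell L^\top\Pi L$ is positive definite. For $s\in\mathbb C_+\setminus\{0\}$,
$$\frac1{z(s)}=\frac1s+\frac1{k_p+k_i/s}$$
has positive real part, and hence so does $z(s)$. Therefore
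$$\operatorname{He}\frac{\Xi(s)}s\ \ge\ D_e+\operatorname{Re}z(s)\,L^\top CL\ >\ 0, \tag{12}$$
where the last inequality uses $C>0$ and $D_e+L^\top L>0$. So $\Xi$ is invertible on $\mathbb C_+$, and Lemma 1 gives stability. ∎

### D. Proof of Lemma 3

Let $\Pi_h=\mathrm{diag}(1,1,0,0,0,0)$ and $\Theta=(M_s-\hat Y(0))\Pi_h$. Since $\hat Y(0)=\hat M-gEC/k_i$, the first three rows of $\Theta$ vanish. Hence $E\Theta=0$.

In the formula (9) for $W$, replace $\hat Y$ by
$$\hat Y+\frac{\varepsilon}{s+\varepsilon}\,\Theta,\qquad \varepsilon>0,\quad \varepsilon\|\Theta\|\le d .$$
The new $W$ still has no pole in $\mathbb C_+$ and grows at most like $s$. It also satisfies $W(0)\Pi_h=0$. Its first two columns can thus be realized by a proper Hurwitz filter driven by $(\dot p_1,\dot p_2)$, so the controller is blind. It is admissible for the same reason as in Theorem 2.

By (5), $F(0)$ is unchanged and $F(s)/s$ changes by $\varepsilon s\,\Theta/(s+\varepsilon)$. This change has norm at most $d$ on $\mathbb C_+$. Inequality (12) becomes
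$$\operatorname{He}\frac{\Xi(s)}s\ \ge\ (D_e-dL^\top L)+\operatorname{Re}z(s)\,L^\top CL .$$
Both terms are positive semidefinite. The second is positive on vectors outside $\ker L$, and the first is positive on nonzero vectors in $\ker L$. Lemma 1 again gives stability. ∎
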